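# The Exact Value of Pre-trained Knowledge for Discovering Weak Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embeddings from a pre-trained language model have been reported to reveal weak topics that word counts miss. Existing theory for the Poisson-process topic model assumes strong topics, so it cannot say when this happens or how large the gain is. We determine the gain exactly.

We represent pre-trained knowledge by an arbitrary prior on the topics, over an arbitrary embedding space. For weak topics, we prove that the log-evidence of an unlabelled corpus is, to leading order, an explicit transform of the learning curve that the same prior would have on labelled tokens. The formula holds for any fixed number of topics and for documents of bounded or growing length. It requires no smoothness, dimension, independence or concentration condition on the prior. It gives the corpus size at which the topics become recoverable, and the best held-out likelihood beyond that size.

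For a Gaussian prior with covariance $\Sigma$, the vocabulary size is replaced by exactly $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. For a stationary kernel in dimension $d$, rounding embeddings to hyperwords and running a traditional topic model needs at least $(27/16)^{d/2}$ times the optimal number of documents. Because the formula is uniform in the prior, it also yields sharp minimax thresholds.

## 1 Introduction

A topic model explains a corpus of $n$ documents by $K$ distributions on a vocabulary. To bring in a pre-trained large language model (LLM), Austern, Guo, Ke and Liu [3] replace each token by its embedding in a space $\mathcal Z$. In their Poisson-Process Topic Model (PPTM), the topics $A_1,\dots,A_K$ are probability measures on $\mathcal Z$, and the documents are independent point processes:

$$D_i\sim\text{Poisson process with intensity }N\Omega_i,\qquad \Omega_i=\sum_{k=1}^K w_i(k)A_k. \tag{1.1}$$

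Their method, TRACE, cuts $\mathcal Z$ into $M$ cells called hyperwords, runs a traditional topic model on the cell counts, and smooths the output.

The purpose of the embeddings is to find topics that word counts cannot find. One instance is reported in [3]: a diffuse entertainment topic in a news corpus. The theorems of [3], however, bound topic strength from below, and in that regime every topic is eventually found. Three questions are left open. How many documents does a weak topic require? How does this depend on what the LLM knows? Does the reduction to hyperwords achieve it?

### 1.1 Our Results and Contributions

Let $g$ be the contrast between the topics, and let a prior $\Pi$ on $g$ represent the LLM's knowledge. Let $F_g(T)$ be the expected log-evidence that $\Pi$ would extract from $T$ *labelled* tokens. Our main result, Theorem 4.1, states that the log-evidence of the *unlabelled* corpus is, to leading order,

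$$V_g(n)=\sup_{0\preceq S\preceq I}\big\{F_g(nNS)-n\Psi^*(S)\big\}. \tag{1.2}$$

The function $\Psi^*$ depends only on the distribution of the topic weights. Thus the corpus is worth $nNS$ labelled tokens, less a price $\Psi^*(S)$ per document for inferring the labels to accuracy $S$. The LLM and the embedding space enter only through $F_g$.

The formula has four consequences.

1. It determines the recovery threshold and the optimal held-out log-likelihood, for every prior (Theorem 4.2).
2. For a Gaussian prior with covariance $\Sigma$ and trace $\gamma$, the threshold is $nN^2\gamma^2=p_{\rm eff}$, where $p_{\rm eff}=\gamma^2/\operatorname{tr}\Sigma^2$ (Corollary 4.1).
3. For a stationary kernel, counts of $p$ equally frequent words require $nN^2\gamma^2\ge p$. Hyperword counts require $nN^2\gamma^2\ge(27/16)^{d/2}p_{\rm eff}$, for every choice of equal-volume cells and every traditional algorithm (Corollary 4.2). At the dimension $d=10$ used in [3], this factor exceeds 13.
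4. It gives the minimax threshold over Sobolev classes, including the constant (Corollary 4.3).

### 1.2 Comparison with Existing Studies in Literature

For the PPTM, [3] obtain near-optimal rates for smoothness $\beta\le1$. Fan, Ke and Shi [10] obtain optimal rates for every $\beta$. Neither paper locates a threshold for weak topics. For word counts, Cai, Ke and Turner [7] find the detection boundary up to constants. Florescu and Perkins [11] find the exact threshold in the related bipartite block model, whose word labels are independent. Abraham, Gassiat and Naulet [1] study the order of the learnability boundary for nonparametric hidden Markov models.

The closest mathematical results concern a low-rank matrix observed in Gaussian noise. Variational formulas for product priors are proved in [4, 17, 18], applied to a Gaussian version of the topic model in [12], and extended to diverging aspect ratios in [19]. Other entrywise noise channels are treated in [16]. Aubin et al. [2] allow priors given by random generative networks. Reeves [24] and Chen, Mourrat and Xia [8] allow dependent priors, provided that the log-likelihood ratio concentrates. Formula (1.2) is the PPTM counterpart of these results. Our proof uses the Hamilton–Jacobi approach of Mourrat [20, 9] and the standard device of perturbing with a Gaussian side channel.

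Two things are new. First, the data are point processes with no coordinates, and a document may have only a few tokens. We do not pass through a Gaussian matrix, and instead derive the equation from a calculation for one document. Second, we remove the concentration condition on the prior. Without that condition the usual averaged formula is false, and it must be replaced by one evaluated at the true $g$. This generality is needed for minimax statements, where the prior is chosen by an adversary.

**Paper Outline:** Section 2 defines weak topics. Section 3 describes the estimator and the ingredients of (1.2). Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendix.

## 2 Weak Topics: Background, Motivation, and Interpretation

Let $\mathcal Z$ be a standard Borel space and $r=K-1$. Write the weights as $w_i=\bar w+Bu_i$, where $u_i\in\mathbb R^r$ is standardized and $\mathbf 1'B=0$. Put $\nu=\sum_k\bar w(k)A_k$ and $g=B'(dA_1/d\nu,\dots,dA_K/d\nu)'$. Then (1.1) becomes

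$$\Omega_i=(1+u_i'g)\,\nu,\qquad \int g\,d\nu=0 .$$

We call $g:\mathcal Z\to\mathbb R^r$ the *topic contrast*. With $\|g\|^2=\int|g|^2d\nu$, define the convex set

$$\mathcal G(\delta,\eta)=\Big\{g:\ \int g\,d\nu=0,\ \ \|g\|\le\delta,\ \ |g|\le\eta\Big\}.$$

**Assumption 1 (Weights).** The $u_i$ are i.i.d. and independent of $g$. Their law is fixed and has bounded support, mean zero and identity covariance.

**Assumption 2 (Weak topics).** The contrast $g$ is drawn from a prior $\Pi$ on $\mathcal G(\delta,\eta)$. As $n\to\infty$,

$$\eta\to0,\qquad \theta:=N\delta^2=O(1),\qquad s:=n\theta^2\to\infty .$$

The objects $\mathcal Z,\nu,N,\Pi$ are known and may change arbitrarily with $n$. The law of $u_i$ is also known.

The first condition says that no single token is decisive. It holds when the topics are close, when the weights vary little, or when a topic takes a small share of each document and uses words that also occur in the background. The second says that one document carries bounded information about its own weights. The third says that the corpus could confirm the topics if it were told what they are. The difficulty is to find them.

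We call the case $\theta\to0$ *short documents*. It includes every bounded $N$.

The prior may encode any kind of knowledge: that nearby embeddings have similar topic relevance, that topics are sparse in a learned dictionary, or that they come from a generative model. A finite $\mathcal Z$ with an exchangeable prior describes word counts.

## 3 Integrating Pre-trained Knowledge in Topic Estimation

We write $X\cdot Y=\operatorname{tr}(X'Y)$ and $|X|$ for the Frobenius norm. The cone of positive semidefinite $r\times r$ matrices is $\mathbb S_+$.

### 3.1 The Estimator and Its Performance Criteria

Let $P_0$ be the model without topics, $g=0$. The likelihood ratios of one document and of the corpus are

$$L_g(D)=\mathbb E_u\prod_{z\in D}\big(1+u'g(z)\big),\qquad \Lambda_n=\int\prod_{i=1}^nL_g(D_i)\,\Pi(dg).$$

We call $\log\Lambda_n$ the *log-evidence*. The best expected held-out log-likelihood of a new document, relative to $P_0$, is attained by the posterior predictive law. It equals

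$$G_n=\mathbb E\log\Lambda_{n+1}-\mathbb E\log\Lambda_n .$$

Topics can be relabelled, so we estimate the co-occurrence operator $\mathcal C_g=\sum_a g_a\otimes g_a$ on $L^2(\nu)$. Let $\widehat{\mathcal C}$ be its posterior mean, and define

$$\alpha_n=\delta^{-4}\,\mathbb E\|\widehat{\mathcal C}\|_{\rm HS}^2,\qquad \rho_n=\sup_{\hat f}\ \delta^{-2}\,\mathbb E\Big|\int g\hat f\,d\nu\Big|^2 .$$

The supremum is over all estimators with $\|\hat f\|\le1$, and it is attained by the top eigenfunction of $\widehat{\mathcal C}$. The Bayes risk for $\mathcal C_g$ is $\mathbb E\|\mathcal C_g\|_{\rm HS}^2-\delta^4\alpha_n$. Since $\operatorname{tr}\widehat{\mathcal C}\le\delta^2$,

$$\alpha_n\le\rho_n\le\sqrt{\alpha_n}. \tag{3.1}$$

We say that the topics are *recoverable* if $\liminf\rho_n>0$, and *unrecoverable* if $\rho_n\to0$.

### 3.2 The Supervised Curve and the Price of Labels

For $T\in\mathbb S_+$, suppose we observe $Y=T^{1/2}g+W$, where $W$ consists of $r$ independent white noises on $L^2(\nu)$. The *supervised curve* at $g$ is

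$$F_g(T)=\mathbb E_W\log\int\exp\Big\{\langle T^{1/2}g_1,Y\rangle-\tfrac12\|T^{1/2}g_1\|^2\Big\}\,\Pi(dg_1).$$

Its average $F=\mathbb E F_g$ is the Kullback–Leibler (KL) divergence of $Y$ from $W$.

**Remark 1.** The experiment $T=mI$ is the Gaussian version of seeing $m$ tokens, each with its label $u$ revealed. Indeed, if $\hat g$ is the current posterior mean, one labelled token adds $(\frac12+O(\eta))\mathbb E\|\hat g\|^2$ to the divergence. One unit of Gaussian precision adds $\frac12\mathbb E\|\hat g\|^2$. This interpretation is not used in the proofs.

The second ingredient involves only the weights. With $\zeta\sim\mathcal N(0,I_r)$ independent of $u$, define

$$\Psi(X)=\mathrm{KL}\big(X^{1/2}u+\zeta\,\big\|\,\zeta\big),\qquad \Psi^*(S)=\sup_{X\in\mathbb S_+}\big\{\tfrac12S\cdot X-\Psi(X)\big\}.$$

Since $\Psi(X)\le\frac12\operatorname{tr}X$, we have $\Psi^*(S)=\infty$ unless $S\preceq I$. This completes the definition of $V_g(n)$ in (1.2). Put $V(n)=\mathbb E V_g(n)$.

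## 4 Theoretical Properties

### 4.1 The Log-Evidence of an Unlabelled Corpus

**Theorem 4.1.** *Under Assumptions 1–2, uniformly over all $(\mathcal Z,\nu,\Pi)$,*

$$\mathbb E\,\big|\log\Lambda_n-V_g(n)\big|=o(s).$$

*For short documents, $V_g(n)$ may be replaced by*

$$\sup_{T\in\mathbb S_+}\Big\{F_g(T)-\frac{|T|^2}{4nN^2}\Big\}. \tag{4.1}$$

The scale $s$ is the natural one, since a learner who knew $g$ would obtain evidence $O(s)$.

The curve in (1.2) must be $F_g$ and not its average. If $\Pi$ is an equal mixture of two priors with different thresholds, the expected evidence is the average of two suprema. This is in general larger than the supremum of the average.

### 4.2 Recovery Threshold and Optimal Risk

**Theorem 4.2.** *Suppose Assumptions 1–2 hold. Fix $\epsilon\in(0,1)$ and let $k=\lceil\epsilon n\rceil$. The following hold uniformly over priors.*

*(a) The optimal held-out log-likelihood satisfies*

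$$\frac{V(n)-V(n-k)}{k}-o(\theta^2)\ \le\ G_n\ \le\ \frac{V(n+k)-V(n)}{k}+o(\theta^2).$$

*(b) If $V(n+k)=o(s)$, the topics are unrecoverable. If $\liminf V(n)/s>0$, they are recoverable.*

*(c) For short documents, $\alpha_n=4G_n/\theta^2+o(1)$.*

For short documents, therefore, recovery begins when the supervised curve rises above the parabola $|T|^2/(4nN^2)$ by an amount of order $s$. The derivative of $V$ then gives the Bayes risk.

**Remark 2.** The covariance of the prior does not determine the threshold. Let $K=2$, and let $\Pi$ be uniform on $J\to\infty$ orthogonal contrasts of norm $\delta$. The true contrast contributes $J^{-1}$ times its own likelihood ratio, and the others contribute a term of mean at most one. Together with $F\ge0$, this gives

$$F_g(m)=\big(\tfrac12m\delta^2-\log J\big)_++O(1+\delta\sqrt m).$$

For short documents, $\alpha_n$ therefore jumps from $0$ to $1$ at $nN^2\delta^4=4\log J$. This is an all-or-nothing transition as in [21]. A Gaussian prior with the same covariance has its threshold at $nN^2\delta^4=J$, by Corollary 4.1 below.

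### 4.3 Embedding Kernels, Word Counts and Net-Rounding

For the rest of Section 4, let $K=2$. Assume that either the documents are short, with any law of the weights, or $u=\pm1$.

**Assumption 3 (Kernel prior).** Let $\xi$ be a centered Gaussian field with $\int\xi\,d\nu=0$. Its covariance operator $\Sigma$ has eigenvalues $\sigma_j$ and trace $\gamma$. Assume

$$p_{\rm eff}:=\gamma^2/\operatorname{tr}\Sigma^2\to\infty,\qquad \max_j\sigma_j=O(\gamma/p_{\rm eff}).$$

The prior $\Pi$ is the law of $\xi$ conditioned on a subset of $\mathcal G(\delta,\eta)$ whose probability tends to one, where $\delta^2\asymp\gamma$.

**Corollary 4.1.** *Under Assumptions 1–3, suppose $nN^2\gamma^2/p_{\rm eff}\to\lambda\in(0,\infty)$. The topics are unrecoverable if $\lambda<1$ and recoverable if $\lambda>1$. For short documents and $\lambda>1$, we have $\delta^4\alpha_n=q^2+o(\gamma^2)$, where $q>0$ solves*

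$$\sum_j\frac{nN^2\sigma_j^2}{1+nN^2q\,\sigma_j}=1 .$$

We now compare this with methods based on counts. Let $\mathcal Z=[0,1]^d$ with uniform $\nu$. Let $\xi=\xi_0-\int\xi_0\,d\nu$, where $\xi_0$ has covariance $\gamma_0\,\kappa((z-z')/\ell)$. Here $\kappa$ is a fixed smooth integrable covariance function with $\kappa(0)=1$, and $\ell\to0$, $\gamma_0\log(1/\ell)\to0$. Assumption 3 then holds for a suitable $\eta\to0$, with

$$\gamma\sim\gamma_0,\qquad p_{\rm eff}\sim\ell^{-d}/\|\kappa\|_2^2 .$$

Fix in advance a partition into $M$ measurable cells of equal volume. The cells may be hyperwords, or the regions occupied by the words of a vocabulary. Call an estimator *label-blind* if it maps the matrix of cell counts to a function $\hat f$ on the cells, with $\|\hat f\|\le1$, and is equivariant under relabelling of the cells. The normalized topic difference returned by Topic-SCORE [15], or by LDA with a symmetric prior on words, is of this type.

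**Corollary 4.2.** *In this setting, for any $M=M_n$ and any such partitions, suppose*

$$\limsup\ \frac{nN^2\gamma^2}{\max\{M,\ (27/16)^{d/2}\,p_{\rm eff}\}}<1 .$$

*Then every label-blind estimator satisfies $\mathbb E(\int g\hat f\,d\nu)^2=o(\gamma)$.*

With a vocabulary of size $M=p$, the embedding thus saves a factor of at least $p/p_{\rm eff}$ in documents. Net-rounding gives up a factor of at least $(27/16)^{d/2}$, whatever the kernel and whatever the number or shape of the cells. In that window the topics are recoverable, but the vectors that TRACE passes to its smoothing step are uncorrelated with them.

### 4.4 Minimax Threshold

Let $(e_j)$ be the nonconstant trigonometric basis on $[0,1]^d$, ordered by frequency. For fixed $\beta,L>0$ put $b=\beta/d$ and

$$\mathcal S=\Big\{g=\sum_j\vartheta_je_j:\ \sum_jj^{2b}\vartheta_j^2\le L^2,\ \ \delta_0\le\|g\|\le2\delta_0,\ \ |g|\le\eta\Big\}.$$

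Assume $\eta\to0$, $\delta_0\sqrt{\log(1/\delta_0)}=o(\eta)$ and $N\delta_0^2=O(1)$. Define

$$p_*=\frac{4b+1}{4b+2}\Big(\frac{(4b+1)L^2}{\delta_0^2}\Big)^{1/(2b)} .$$

**Corollary 4.3.** *Suppose $nN^2\delta_0^4/p_*\to\lambda\in(0,\infty)$. The quantity*

$$\sup_{\hat f}\inf_{g\in\mathcal S}\ \delta_0^{-2}\,\mathbb E_g\Big(\int g\hat f\,d\nu\Big)^2,$$

*where $\hat f$ ranges over randomized estimators with $\|\hat f\|\le1$, tends to zero if $\lambda<1$. It is bounded away from zero if $\lambda>1$.*

The extremal covariance behind $p_*$ is the one from minimax signal detection [14].

## 5 Discussion

For weak topics, the value of pre-trained knowledge is determined by its supervised learning curve. Two LLMs with the same curves give the same threshold and the same held-out likelihood.

The results have limits. They are information-theoretic: the optimal estimator is a posterior mean, and we do not prove that it can be computed efficiently. The average distribution $\nu$ is treated as known, although the impossibility statements hold a fortiori when it is not. We keep the Poisson assumption of [3]. We do not treat contrasts of order one, or documents with $N\delta^2\to\infty$.

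Strong topics are covered when they form finitely many known backgrounds, with equally many documents of each. One joins a document from each background into a single document on a disjoint union of copies of $\mathcal Z$, and applies Theorem 4.1 with a larger $r$. Strong topics with unobserved weights remain open.

# Appendix

Constants $C,c$ depend only on the law of $u$ and on the bounds in the assumptions. For $x,y\in\mathcal H^r$, where $\mathcal H$ is a separable Hilbert space, let $R(x,y)=(\langle x_a,y_b\rangle)_{a,b}$. Then $|R(x,y)|\le\|x\|\|y\|$. Put $\mathcal Q_a=\{Q\in\mathbb S_+:\operatorname{tr}Q\le a\}$.

## A The Gaussian Channel

**Lemma A.1** ([13, 22, 25]). *Let $x\in\mathcal H^r$ be random and bounded, and let $\Phi(T)=\mathrm{KL}(T^{1/2}x+W\,\|\,W)$. Let $\hat x$ and $\mathbf C$ be the posterior mean and covariance operator. On $\mathbb S_+$, for every symmetric $D$,*

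$$\nabla\Phi=\tfrac12\mathbb E\,R(\hat x,\hat x),\qquad \nabla^2\Phi[D,D]=\tfrac12\mathbb E\operatorname{tr}(D\mathbf CD\mathbf C)\ge0 .$$

The cited papers state these identities in finite dimension, for the mutual information $\frac12T\cdot\mathbb ER(x,x)-\Phi(T)$. Their integrated forms pass to $\mathcal H$ by projecting on an increasing sequence of subspaces.

Apply the lemma to $x=u$. The posterior covariance is nonsingular, and it equals $I$ at $T=0$. Define

$$H_\theta(Q)=\theta^{-2}\Psi(\theta Q),\qquad H_0(Q)=\tfrac14|Q|^2 .$$

Each $H_\theta$ is strictly convex with $\nabla H_\theta\succeq0$. Both $H_\theta(Q)$ and $\nabla H_\theta(Q)$ are jointly continuous in $\theta\ge0$ and $Q\in\mathbb S_+$. For $r=1$ it follows that $\Psi^*(S)\sim S^2/4$ as $S\to0$.

If $u=\pm1$, Pinsker's inequality and the Gaussian capacity bound give $2\Psi'(x)=\mathbb E\hat u^2\le2I(u;\sqrt x u+\zeta)\le x$. Hence

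$$\Psi^*(S)\ge S^2/4\qquad\text{when }u=\pm1. \tag{A.1}$$

**Lemma A.2.** *(a) If $\|g\|\le\delta$, then $F_g(T)\le\frac12\delta^2\|T\|_{\rm op}$, and $T\mapsto F_g(T)$ is $\frac32\delta^2$-Lipschitz. The map $g\mapsto F_g(T)$ is $\delta\|T\|_{\rm op}$-Lipschitz on all of $L^2(\nu)^r$.*

*(b) Let $r=1$, and let $x,x'$ be jointly distributed with $\mathbb E\|x\|^2,\mathbb E\|x'\|^2\le a^2$. Then $|\Phi_x(m)-\Phi_{x'}(m)|\le ma\,(\mathbb E\|x-x'\|^2)^{1/2}$.*

*Proof.* (a) The first bound is Gibbs' inequality. The exponent defining $F_g$ is a Gaussian process indexed by $g_1$. Its mean is $T\cdot R(g_1,g)-\frac12T\cdot R(g_1,g_1)$ and its covariance is $T\cdot R(g_1,g_2)$. By Gaussian interpolation, the derivative of $F_g$ in direction $D$ is $\mathbb E[D\cdot R(g_1,g)-\frac12D\cdot R(g_1,g_2)]$, where $g_1,g_2$ are independent posterior draws. The gradient in $g$ is $T\,\mathbb Eg_1$.

(b) This is a continuity bound of the kind in [23]. Along $x_\tau=x+\tau(x'-x)$, the log-likelihood ratio has gradient $\sqrt m\,\hat x_\tau$. The divergence therefore has derivative $m\,\mathbb E\langle\hat x_\tau,x'-x\rangle$. Apply the Cauchy–Schwarz inequality. ∎

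## B The Contribution of One Document

Let $\pi$ be any probability measure on $\mathcal G(\delta,\eta)$. Put

$$\bar L=\int L_g\,\pi(dg),\qquad \phi(x)=x\log x-x+1,\qquad \mathsf k(\pi)=\mathbb E_0\,\phi(\bar L).$$

Thus $\mathsf k(\pi)$ is the divergence of one document from $P_0$. Write $h=g/\delta$, with mean $\hat h$ under $\pi$. For independent draws $h_1,h_2$ from $\pi$, define

$$R_{12}=R(h_1,h_2),\quad Q=R(\hat h,\hat h),\quad a(\pi)=\mathbb E_\pi|R_{12}|^2,\quad \Delta(\pi)=\mathbb E_\pi|R_{12}-Q| .$$

**Lemma B.1.** *Under Assumptions 1–2, the following hold uniformly in $\pi$.*

*(a) $c\,\theta^2a(\pi)^2\le\mathsf k(\pi)\le\mathbb E_0(\bar L-1)^2\le C\theta^2a(\pi)$. If $\theta\to0$, then $\mathsf k(\pi)=\frac14\theta^2a(\pi)+o(\theta^2)$.*

*(b) For every $\epsilon>0$, $\ |\theta^{-2}\mathsf k(\pi)-H_\theta(Q)|\le\epsilon+C_\epsilon\Delta(\pi)+o(1)$.*

*Proof.* For bounded $\psi$ we have $\mathbb E_0\prod_{z\in D}(1+\psi(z))=\exp(N\int\psi\,d\nu)$. Hence

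$$\mathbb E_0L_{g_1}L_{g_2}=\chi(\theta R_{12}),\qquad \chi(X):=\mathbb E\exp(u_1'Xu_2)=1+\tfrac12|X|^2+O(|X|^3).$$

The $k$th term in the power series of $\mathbb E_\pi\chi(\theta R_{12})$ is $\theta^k\|\mathbb E(u'h)^{\otimes k}\|^2/k!\ge0$. Therefore

$$\tfrac12\theta^2a(\pi)\le\mathbb E_0(\bar L-1)^2\le C\theta^2a(\pi),\qquad \mathbb E_0(\bar L-1)^2=\tfrac12\theta^2a(\pi)+O(\theta^3). \tag{B.1}$$

Next we bound a fourth moment. For $J\subseteq\{1,2,3,4\}$ with $|J|\ge2$, let $c_J=N\int\prod_{j\in J}(u_j'g)\,d\nu$. Then $|c_J|\le C\theta\eta^{|J|-2}$, and

$$\mathbb E_0(L_g-1)^4=\mathbb E_{u_1,\dots,u_4}\sum_{I\subseteq\{1,2,3,4\}}(-1)^{|I|}\exp\Big(\sum_{J\subseteq I,\ |J|\ge2}c_J\Big).$$

Expand the exponentials into monomials in the $c_J$. The alternating sum removes every monomial that misses one of the four indices. The expectation removes every monomial in which some index occurs exactly once. The only survivor of degree at most two is $c_{\{1,2,3,4\}}^2$. By Jensen's inequality,

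$$\mathbb E_0(\bar L-1)^4\le C(\theta^2\eta^4+\theta^3). \tag{B.2}$$

By (B.1), (B.2) and Cauchy–Schwarz, $\mathbb E_0|\bar L-1|^3$ is $O(\theta^2)$. It is $o(\theta^2)$ when $\theta\to0$. We also have the elementary bounds

$$\frac{(x-1)^2}{2\max(x,1)}\le\phi(x)\le(x-1)^2,\qquad \big|\phi(x)-\tfrac12(x-1)^2\big|\le C|x-1|^3 .$$

The first of these and Cauchy–Schwarz give $\{\mathbb E_0(\bar L-1)^2\}^2\le C\theta^2\,\mathsf k(\pi)$. The others give the rest of (a).

For (b), let $\hat g=\delta\hat h\in\mathcal G(\delta,\eta)$. Since $\nabla\chi(0)=0$,

$$\mathbb E_0(\bar L-L_{\hat g})^2=\mathbb E_\pi\big[\chi(\theta R_{12})-2\chi(\theta R(h_1,\hat h))+\chi(\theta Q)\big]\le C\theta^2\Delta(\pi).$$

For every $\epsilon>0$ and all $x,y\ge0$,

$$|\phi(x)-\phi(y)|\le\epsilon(x-1)^2+C_\epsilon(x-y)^2 .$$

For $x,y\ge1/4$ this follows from $|\phi'(x)|\le C|x-1|$. Otherwise it follows from uniform continuity on bounded sets and quadratic growth. It thus suffices to prove that $\mathbb E_0\phi(L_{\hat g})=\Psi(\theta Q)+o(\theta^2)$.

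We argue along subsequences. If $\theta\to0$, the claim is (a) for a point mass. Otherwise let $\theta$ converge to a positive limit, and let $\theta Q\to X$. The sum $U=\sum_{z\in D}\hat g(z)$ has mean zero, covariance $\theta Q$ and jumps at most $\eta$, so $U\Rightarrow\mathcal N(0,X)$. The sum $\sum_{z\in D}\hat g(z)\hat g(z)'$ has mean $\theta Q$ and variance $O(\eta^2)$. Uniformly in $u$, therefore,

$$\log\prod_{z\in D}(1+u'\hat g(z))=u'U-\tfrac12u'Xu+o_P(1).$$

So $L_{\hat g}$ converges in law to the likelihood ratio that defines $\Psi(X)$. It is bounded in $L^2$, so $\phi(L_{\hat g})$ is uniformly integrable. The claim follows. ∎

## C Proofs of Theoretical Results

### C.1 An Enriched Experiment

For $t\in[0,1]$ and $T\in\mathbb S_+$, observe the first $\lfloor tn\rfloor$ documents together with $\sqrt s\,T^{1/2}h+W$. Let $\Lambda(t,T)$ be the likelihood ratio against null documents and pure noise. Define

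$$f_n(t,T)=s^{-1}\mathbb E\log\Lambda(t,T),\qquad \mathsf d_n(t,T)=\mathbb E\big|s^{-1}\log\Lambda(t,T)-f_n(t,T)\big| .$$

Let $\pi$ be the posterior, let $Q\in\mathcal Q_1$ be as in Appendix B, and let $\mathbf C$ be the posterior covariance of $h$. We apply Lemma A.1 conditionally on the documents. It shows that $f_n$ is convex in $T$ and gives the first two identities below. The third is the chain rule for KL divergence.

$$\nabla f_n=\tfrac12\mathbb EQ,\qquad \nabla^2f_n[I,I]=\tfrac s2\,\mathbb E\|\mathbf C\|_{\rm HS}^2,\qquad f_n(t+\tfrac1n,T)-f_n(t,T)=\frac{\mathbb E\,\mathsf k(\pi)}{n\theta^2}. \tag{C.1}$$

Independent Gaussian observations with precisions $T$ and $T'-T$ are equivalent to one observation with precision $T'$. So for $t\le t'$ and $T\preceq T'$, the two experiments can be nested. The increment of $\log\Lambda$ is then a conditional log-likelihood ratio, and its negative part has mean at most $1/e$. Using (C.1), Lemma B.1(a), and a common upper bound for two arbitrary points, we get

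$$|f_n(t,T)-f_n(t',T')|+|\mathsf d_n(t,T)-\mathsf d_n(t',T')|\le C\big(|t-t'|+|T-T'|+s^{-1}\big). \tag{C.2}$$

The log-evidence concentrates once $g$ is fixed:

$$\mathbb E\operatorname{Var}\big(\log\Lambda(t,T)\mid g\big)\le s\|T\|_{\rm op}+Cs. \tag{C.3}$$

To see this, apply the Efron–Stein inequality to the noise and the documents, which are independent given $g$. The Gaussian Poincaré inequality bounds the contribution of $W$ by $s\|T\|_{\rm op}$. Deleting one document changes $\log\Lambda$ by $\log\bar L$, where $\bar L$ is formed from the posterior given the remaining data. After averaging over $g$, its second moment is $\mathbb E\,\mathbb E_0\bar L\log^2\bar L$. This is at most $C\theta^2$, because $x\log^2x\le(x-1)^2$.

Call a sequence of priors *pure* if $\mathsf d_n\to0$ on a dense set. By (C.2), the convergence is then locally uniform.

**Lemma C.1.** *For a pure sequence and every bounded $\mathcal T\subset\mathbb S_+$,*

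$$\sup_t\int_{\mathcal T}\mathbb E\big[\Delta(\pi)+|Q-\mathbb EQ|\big]\,dT\to0 .$$

*Proof.* The derivative $\nabla f_n\cdot I$ takes values in $[0,\frac12]$. Integrating the second identity in (C.1) along lines parallel to $I$ gives $\int_{\mathcal T}\mathbb E\|\mathbf C\|_{\rm HS}^2\,dT=O(1/s)$. Each entry of $R_{12}$ has posterior variance at most $\|\mathbf C\|_{\rm HS}^2+2\|\mathbf C\|_{\rm HS}$. This controls $\Delta(\pi)$.

Now fix $D\in\mathbb S_+$ and $\tau>0$. Add an independent Gaussian observation that raises $T$ to $T+\tau D$, and let $\Xi$ be the resulting increment of $\log\Lambda$. Given the old data, the mean of $\Xi$ is the divergence of the new observation from white noise. That divergence is at least half the squared norm of its mean, so

$$\mathbb E[\Xi\mid\text{old data}]\ge\tfrac12s\tau\,D\cdot Q .$$

By convexity, $\mathbb E\Xi\le s\tau\,D\cdot\nabla f_n(t,T+\tau D)$. Subtract $\frac12s\tau\,D\cdot\mathbb EQ$ from the last display, take positive parts, and take expectations. This gives

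$$\tfrac14\mathbb E|D\cdot(Q-\mathbb EQ)|\le\frac{\mathsf d_n(t,T)+\mathsf d_n(t,T+\tau D)}{\tau}+D\cdot\big\{\nabla f_n(t,T+\tau D)-\nabla f_n(t,T)\big\}.$$

Along lines parallel to $D$, the function $D\cdot\nabla f_n$ is bounded and nondecreasing. The last term therefore has integral $O(\tau)$ over $\mathcal T$. Let $n\to\infty$ and then $\tau\to0$. Finitely many $D\in\mathbb S_+$ span the symmetric matrices, which completes the proof. ∎

### C.2 The Formula for Pure Priors

Define

$$H_\theta^*(T)=\sup_{Q\in\mathbb S_+}\big\{\tfrac12T\cdot Q-H_\theta(Q)\big\},\qquad v_n(\varphi)=\sup_{T\in\mathbb S_+}\big\{\varphi(T)-H_\theta^*(T)\big\}.$$

The substitution $S=\theta T$ shows that

$$V_g(n)=s\,v_n(\varphi_g),\qquad\text{where }\varphi_g(T)=s^{-1}F_g(sT/\delta^2).$$

Taking $Q\in\mathcal Q_2$ of rank one gives $H_\theta^*(T)\ge\|T\|_{\rm op}-C$. Both $\varphi_g$ and $f_n(0,\cdot)$ vanish at $0$ and are at most $\frac12\|T\|_{\rm op}$. For these functions, the supremum in $v_n$ can be restricted to a fixed compact set, and $0\le v_n\le C$.

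**Lemma C.2.** *For a pure sequence, $f_n(1,0)-v_n(f_n(0,\cdot))\to0$.*

*Proof.* **Step 1: the limit equation.** By (C.2), we may pass to a subsequence along which $\theta$ converges and $f_n\to f$ locally uniformly. Let $H$ be the limit of $H_\theta$. The function $f$ is Lipschitz and convex in $T$. By convexity, $\nabla f_n\to\nabla f$ at every interior point where $\nabla f$ exists, and there $2\nabla f\in\mathcal Q_1$.

Sum the third identity in (C.1) over the documents, and apply Lemmas B.1(b) and C.1. For each $t$,

$$f_n(t,T)-f_n(0,T)-\int_0^tH\big(2\nabla f_n(t',T)\big)\,dt'\to0\qquad\text{in }L^1_{\rm loc}(dT).$$

Hence

$$\partial_tf=H(2\nabla f)\qquad\text{almost everywhere}. \tag{C.4}$$

For $\sigma\ge0$, put

$$\mathcal L_\sigma(T)=\max_{Q\in\mathcal Q_2}\big\{\tfrac12T\cdot Q-\sigma H(Q)\big\},\qquad w(t)=\max_{T\in\mathbb S_+}\big\{f(t,T)-\mathcal L_{1-t}(T)\big\}.$$

The maximum defining $w$ is attained, because $f\le C+\frac12\|T\|_{\rm op}$ and $\mathcal L_{1-t}\ge\|T\|_{\rm op}-C$. The function $w$ is Lipschitz. We show that $f(1,0)=w(0)$.

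**Step 2: lower bound.** Fix $T_0\in\mathbb S_+$. For almost every $T$ and $t$, (C.4) gives

$$\frac d{dt}f\big(t,T+(1-t)T_0\big)=H(2\nabla f)-T_0\cdot\nabla f\ge-\mathcal L_1(T_0).$$

Integrate in $t$ and let $T\to0$. This yields $f(1,0)\ge f(0,T_0)-\mathcal L_1(T_0)$, so $f(1,0)\ge w(0)$.

**Step 3: upper bound.** Fix $t\in(0,1)$, and let $T_*$ attain $w(t)$. Since $H$ is strictly convex, the maximizer $Q_*$ in $\mathcal L_{1-t}(T_*)$ is unique. By the envelope theorem, at $(\sigma,T)=(1-t,T_*)$,

$$\nabla\mathcal L_\sigma=\tfrac12Q_*,\qquad \partial_\sigma\mathcal L_\sigma=-H(Q_*).$$

Let $Q$ be any limit of $2\nabla f$ along points converging to $(t,T_*)$. For $D\in\mathbb S_+$, convexity of $f$ and maximality of $T_*$ give

$$\tfrac12Q\cdot D\le f(t,T_*+D)-f(t,T_*)\le\tfrac12Q_*\cdot D+o(|D|).$$

So $Q\preceq Q_*$, and hence $H(Q)\le H(Q_*)$. By (C.4), $\partial_tf\le H(Q_*)+o(1)$ almost everywhere in a shrinking neighborhood of $(t,T_*)$. By continuity of $f$,

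$$f(t,T_*)-f(t-\tau,T_*)\le\tau H(Q_*)+o(\tau).$$

It follows that

$$w(t-\tau)\ge f(t-\tau,T_*)-\mathcal L_{1-t+\tau}(T_*)\ge w(t)-o(\tau).$$

Thus $w$ is nonincreasing, and $f(1,0)\le w(1)\le w(0)$.

**Step 4: identification.** It remains to show that $v_n(f_n(0,\cdot))\to w(0)$. Since $H_\theta^*\ge\mathcal L_1-o(1)$ uniformly, the upper limit is at most $w(0)$.

Conversely, let $T_*$ attain $w(0)$. Let $Q\in\mathcal Q_1$ be a limit of $2\nabla f(0,\cdot)$ at $T_*$, so that $\frac12Q$ is a subgradient there. Put $T_n=2\nabla H_\theta(Q)\in\mathbb S_+$. These matrices are bounded, and $H_\theta^*(T_n)=\frac12T_n\cdot Q-H_\theta(Q)$. Therefore, up to $o(1)$,

$$v_n(f_n(0,\cdot))\ge f(0,T_n)-\tfrac12T_n\cdot Q+H(Q)\ge f(0,T_*)-\tfrac12T_*\cdot Q+H(Q)\ge w(0).$$

This proves the lemma. ∎

### C.3 Proof of Theorem 4.1

It suffices to treat an arbitrary sequence of priors. We split each prior into pieces that are pure, at negligible cost in information.

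Fix a sequence $(t_j,T_j)$ that is dense in $[0,1]\times\mathbb S_+$, contains $(1,0)$, and contains a dense subset of $\{0\}\times\mathbb S_+$. Define

$$b_j(g)=s^{-1}\mathbb E[\log\Lambda(t_j,T_j)\mid g],\qquad \omega(g)=\big(\lfloor Jb_j(g)\rfloor\big)_{j\le J}.$$

We have $\mathbb E|b_j|\le C_j$, with $C_j\geq1$ independent of $n$. So the entropy of the label $\omega$ satisfies $\mathrm{Ent}(\omega)\le\sum_{j\le J}\log(CC_jJ)$. Let $J\to\infty$ so slowly that $\mathrm{Ent}(\omega)=o(s)$.

Let $\Pi^\omega$ be the prior conditioned on the label, and mark its associated quantities with a superscript $\omega$. By Bayes' rule, $\Lambda^\omega/\Lambda=\mathbb P(\omega\mid\text{data})/\mathbb P(\omega)$. Hence

$$\mathbb E|\log\Lambda^\omega-\log\Lambda|\le2\,\mathrm{Ent}(\omega)=o(s).$$

Combine this with (C.3). For each fixed $j$, the four quantities

$$s^{-1}\log\Lambda(t_j,T_j),\qquad s^{-1}\log\Lambda^\omega(t_j,T_j),\qquad b_j(g),\qquad \omega_j/J$$

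differ by $o(1)$ in $L^1$. The last is a function of $\omega$. Consequently

$$\mathbb E\,\mathsf d_n^\omega(t_j,T_j)\to0,\qquad \mathbb E\big|f_n^\omega(t_j,T_j)-b_j(g)\big|\to0. \tag{C.5}$$

We claim that

$$\mathbb E\big|f_n^\omega(1,0)-v_n(f_n^\omega(0,\cdot))\big|\to0. \tag{C.6}$$

The integrand is bounded. If (C.6) failed, the integrand would exceed some $\epsilon$ with probability at least $\epsilon$, along a subsequence. By (C.5), $\sum_j2^{-j}\min\{1,\mathsf d_n^\omega(t_j,T_j)\}\to0$ in probability. We could then choose one piece for each $n$ to form a pure sequence that violates Lemma C.2. This proves (C.6).

When $t_j=0$, we have $b_j(g)=\varphi_g(T_j)$. The functions $\varphi_g$ and $f_n^\omega(0,\cdot)$ are uniformly Lipschitz, by Lemma A.2(a) and (C.1). So (C.5) implies that their maximum difference over any compact set tends to zero in $L^1$. Up to errors that vanish in $L^1$, we conclude that

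$$s^{-1}\log\Lambda_n=f_n^\omega(1,0)=v_n(f_n^\omega(0,\cdot))=v_n(\varphi_g)=s^{-1}V_g(n).$$

Finally, suppose $\theta\to0$. The convex functions $H_\theta$ converge locally uniformly to the superlinear function $\frac14|Q|^2$. So $H_\theta^*(T)\to\frac14|T|^2$ locally uniformly, which gives (4.1). ∎

### C.4 Proof of Theorem 4.2

Let $\pi_n$ be the posterior after $n$ documents. Then $G_n=\mathbb E\,\mathsf k(\pi_n)$. The functional $\mathsf k$ is convex and $(\pi_n)$ is a martingale, so $G_n$ is nondecreasing when the other parameters are held fixed. Since $\sum_{i<n}G_i=\mathbb E\log\Lambda_n$, Theorem 4.1 at the sizes $n-k$, $n$ and $n+k$ gives (a).

We have $\langle\mathcal C_{g_1},\mathcal C_{g_2}\rangle_{\rm HS}=|R(g_1,g_2)|^2$, and so $\alpha_n=\mathbb E\,a(\pi_n)$. Lemma B.1(a) gives (c). With Jensen's inequality it also gives

$$c\,\theta^2\alpha_n^2\le G_n\le C\theta^2\alpha_n .$$

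If $V(n+k)=o(s)$, then $kG_n\le\mathbb E\log\Lambda_{n+k}=o(s)$, so $\alpha_n\to0$. If $V(n)\ge cs$, then $nG_n\ge\mathbb E\log\Lambda_n\ge cs-o(s)$, so $\liminf\alpha_n>0$. Now (3.1) gives (b). ∎

### C.5 Proof of Corollary 4.1

Here $s\asymp p_{\rm eff}$, and only $m=O(s/\gamma)$ matters in (1.2). The unconditioned Gaussian prior has average supervised curve

$$F^\circ(m)=\tfrac12\sum_j\{m\sigma_j-\log(1+m\sigma_j)\}.$$

The conditioned and unconditioned fields can be coupled with mean squared distance $o(\gamma)$. By Lemma A.2(b), $F(m)=F^\circ(m)+o(s)$. By Lemma A.2(a) and the Gaussian Poincaré inequality,

$$\operatorname{Var}F_g(m)\le Cm^2\delta^2\max_j\sigma_j=o(s^2). \tag{C.7}$$

These functions are uniformly Lipschitz after rescaling. So we may replace $F_g$ by $F^\circ$ in (1.2) and (4.1), with error $o(s)$.

We have $F^\circ(m)\le\frac14m^2\operatorname{tr}\Sigma^2$. By (4.1) or (A.1), the price may be taken to be at least $m^2/(4nN^2)$. If $\lambda<1$, then $V(n+k)=o(s)$ for small $\epsilon$.

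If $\lambda>1$, take $m=c_1p_{\rm eff}/\gamma$ with $c_1$ small. Then $m\sigma_j=O(c_1)$ and $m/(nN)=O(c_1)$. For any $\epsilon>0$, a sufficiently small $c_1$ gives

$$F^\circ(m)\ge\frac{1-\epsilon}4\,m^2\operatorname{tr}\Sigma^2,\qquad n\Psi^*\Big(\frac m{nN}\Big)\le\frac{(1+\epsilon)m^2}{4nN^2}. \tag{C.8}$$

Hence $V(n)\ge cs$. Theorem 4.2(b) gives both threshold claims.

For short documents and $\lambda>1$, the maximizer of $F^\circ(m)-m^2/(4nN^2)$ is the unique positive root of

$$\sum_j\frac{\sigma_j^2}{1+m\sigma_j}=\frac1{nN^2}.$$

This root is $m=nN^2q$, and $q\le\gamma$. By the envelope theorem, the maximum has derivative $\frac14N^2q^2$ in $n$. By Cauchy–Schwarz, the derivative in $m$ of the left side above has magnitude at least $c(\operatorname{tr}\Sigma^2)^2/\gamma$. So changing $n$ by a factor $1\pm\epsilon$ changes $q$ by $O(\epsilon\gamma)$. Theorem 4.2(a) and (c), with $\epsilon\to0$, give $\delta^4\alpha_n=q^2+o(\gamma^2)$. ∎

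### C.6 Proof of Corollary 4.2

Let $\mathcal R_1,\dots,\mathcal R_M$ be the cells. Put $x_a=\sqrt M\int_{\mathcal R_a}\xi\,d\nu$ and $\tau_a=\operatorname{Var}x_a$. The cell counts follow the model of Section 2, with $g$ replaced by its cell averages. A label-blind estimator has the same performance when the cells are relabelled uniformly at random. It therefore suffices to prove unrecoverability under this symmetrized prior, whose supervised curve we denote by $F^{\r m sym}$.

If $M$ stays bounded, then $\sum_a\tau_a\le M\max_j\sigma_j=o(\gamma)$ and the claim is immediate. So let $M\to\infty$. Since $\rho_n$ is monotone in $n$, we may also assume that the ratio in the statement converges to a number in $(0,1)$.

**Step 1: comparison with independent words.** Let $\hat\mu$ be the empirical law of the numbers $x_a\sqrt{M/\gamma}$, and let $\bar\mu=\mathbb E\hat\mu$. These numbers are Gaussian with variances at most $1+o(1)$. For 1-Lipschitz $\psi$, the average $\int\psi\,d\hat\mu$ is $\gamma^{-1/2}$-Lipschitz in $x$. Its variance is thus at most $\max_j\sigma_j/\gamma\to0$. Since fourth moments are bounded, $\mathbb E\,W_2^2(\hat\mu,\bar\mu)\to0$, where $W_2$ is the Wasserstein distance.

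The same convergence holds for the empirical law of $M$ independent draws from $\bar\mu$. Sort both samples and apply a common uniform permutation. This couples the symmetrized prior to the i.i.d. prior, with mean squared distance $o(\gamma)$. Lemma A.2(b) and convexity of the divergence now give, for $m=O(s/\gamma)$,

$$\mathbb E F_g^{\rm sym}(m)\le\tfrac12\sum_a\{m\tau_a-\log(1+m\tau_a)\}+o(s)\le\tfrac14m^2\sum_a\tau_a^2+o(s).$$

The curve $F_g^{\rm sym}$ is invariant under permutations of $g$. It is therefore a Lipschitz function of $\xi$, and (C.7) applies. As in Section C.5, the topics are unrecoverable whenever $\limsup nN^2\sum_a\tau_a^2<1$.

**Step 2: bounds on $\sum_a\tau_a^2$.** Since $\tau_a\le(1+o(1))\gamma/M$, we have $\sum_a\tau_a^2\le(1+o(1))\gamma^2/M$.

For the second bound we use the sharp Young inequality [5, 6]. For exponents $(4/3,2,4/3)$ on $\mathbb R^d$, it states that

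$$\iint\psi(z)k(z-z')\psi(z')\,dz\,dz'\le(16/27)^{d/4}\,\|\psi\|_{4/3}^2\,\|k\|_2 .$$

Take $\psi=\mathbf 1_{\mathcal R_a}$ and $k=\gamma_0\kappa(\cdot/\ell)$. For the uncentered field $\xi_0$, this gives

$$\tau_a\le(16/27)^{d/4}M^{-1/2}\gamma_0\,\ell^{d/2}\|\kappa\|_2 .$$

Centering changes the covariance by an operator of rank at most two and norm $O(\gamma\ell^d)$. It therefore changes $(\sum_a\tau_a^2)^{1/2}$ by $O(\gamma\ell^d)=o(\gamma\ell^{d/2})$. Hence

$$\sum_a\tau_a^2\le(1+o(1))\,(16/27)^{d/2}\,\gamma^2/p_{\rm eff}.$$

The two bounds and Step 1 prove the corollary. ∎

### C.7 Proof of Corollary 4.3

Take $\delta=2\delta_0$. Let $\Sigma$ be diagonal in the basis $(e_j)$, with

$$\sigma_j=\frac{(2b+1)\delta_0^2}{2bJ}\Big(1-(j/J)^{2b}\Big)_+,\qquad J^{2b}=\frac{(4b+1)L^2}{\delta_0^2}.$$

Riemann sums give

$$\operatorname{tr}\Sigma\sim\delta_0^2,\qquad \sum_jj^{2b}\sigma_j\sim L^2,\qquad \operatorname{tr}\Sigma^2\sim\delta_0^4/p_* .$$

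**The case $\lambda<1$.** Build $\Sigma$ from $(1+\epsilon)\delta_0$ and $(1-\epsilon)L$ instead, with $\epsilon$ small. The Gaussian field then lies in $\mathcal S$ with probability tending to one. Indeed, both quadratic forms concentrate, and the sup-norm is $O_P(\delta_0\sqrt{\log J})$. Corollary 4.1 applies to the field conditioned on $\mathcal S$, and its Bayes performance bounds the minimax performance from above.

**The case $\lambda>1$.** Every $g\in\mathcal S$ satisfies

$$\langle g,\Sigma g\rangle\ge\frac{(2b+1)\delta_0^2}{2bJ}\big(\delta_0^2-L^2J^{-2b}\big)=\frac{\delta_0^4}{p_*}.$$

Let $\Pi$ be any prior on $\mathcal S$. By Gibbs' inequality, $F(m)$ is at least the expected log-likelihood ratio computed from the Gaussian prior. Therefore

$$F(m)\ge\tfrac12\,\mathbb E\sum_j\Big\{\frac{m\sigma_j(1+m\vartheta_j^2)}{1+m\sigma_j}-\log(1+m\sigma_j)\Big\}\ge\frac{m^2\delta_0^4/p_*}{2(1+m\max_j\sigma_j)}-\frac{m^2}4\operatorname{tr}\Sigma^2 .$$

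So (C.8) holds with $F$ in place of $F^\circ$, uniformly in $\Pi$. Since $V(n)\ge\sup_m\{F(m)-n\Psi^*(m/(nN))\}$, Theorem 4.2 gives $\liminf_n\inf_\Pi\rho_n>0$.

Finally, a randomized estimator corresponds to a map from the data to positive operators $\widehat O$ of trace at most one. Its payoff is $\mathbb E_g\langle g,\widehat Og\rangle$. These maps form a convex weak-* compact set, on which the payoff is linear and continuous. Sion's minimax theorem [26], applied with finitely supported priors, exchanges the supremum over estimators with the infimum over priors. This completes the proof. ∎

## References

[1] K. Abraham, E. Gassiat and Z. Naulet. Frontiers to the learning of nonparametric hidden Markov models. arXiv preprint, 2023.

[2] B. Aubin, B. Loureiro, A. Maillard, F. Krzakala and L. Zdeborová. The spiked matrix model with generative priors. *NeurIPS*, 2019.

[3] M. Austern, Y. Guo, Z. T. Ke and T. Liu. Poisson-process topic model for integrating knowledge from pre-trained language models. arXiv:2503.17809, 2025.

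[4] J. Barbier and N. Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probab. Theory Related Fields*, 2019.

[5] W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.*, 1975.

[6] H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.*, 1976.

[7] T. T. Cai, Z. T. Ke and P. Turner. Testing high-dimensional multinomials with applications to text analysis. *J. R. Stat. Soc. B*, 2024.

[8] H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.

[9] T. Dominguez and J.-C. Mourrat. *Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton–Jacobi Approach*. EMS Press, 2024.

[10] J. Fan, Z. T. Ke and Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.

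[11] L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.

[12] B. Ghorbani, H. Javadi and A. Montanari. An instability in variational inference for topic models. arXiv:1802.00568, 2018.

[13] D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.

[14] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] Z. T. Ke and M. Wang. Using SVD for topic modeling. *J. Amer. Statist. Assoc.*, 2024.

[16] F. Krzakala, J. Xu and L. Zdeborová. Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*, 2016.

[17] M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.

[18] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473, 2017.

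[19] A. Montanari and Y. Wu. Fundamental limits of low-rank matrix estimation with diverging aspect ratios. *Ann. Statist.*, 2024.

[20] J.-C. Mourrat. Hamilton–Jacobi equations for finite-rank matrix inference. *Ann. Appl. Probab.*, 2020.

[21] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

[22] M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory*, 2009.

[23] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory*, 2016.

[24] G. Reeves. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inform. Theory*, 2020.

[25] G. Reeves, H. D. Pfister and A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE ISIT*, 2018.

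[26] M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
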